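# Optimal Error Tolerances for Inexact PDHG

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the primal-dual hybrid gradient (PDHG) method is applied to a large semidefinite program, most of the work goes into the inner solver that approximates the projection. Prakhya and Wang proved an ergodic $O(1/t)$ rate for PDHG with type-2 proximal errors. Assuming that the squared steps decay like $t^{-\alpha}$, they also showed that $O(\varepsilon^{-1-1/\alpha})$ Frank-Wolfe iterations in total give a squared step of at most $\varepsilon$. We remove this assumption and determine the optimal complexity. With one added extrapolation, $N$ inexact steps with tolerances $\eta_1,\dots,\eta_N$, started at distance $R$ from a solution, give a squared residual of order $R^2/N^2+\sum_k\eta_k/(N-k+1)^2$. Relative errors are allowed on top of these tolerances. After unhelpful steps are discarded, the bound is optimal among deterministic methods, up to an absolute constant, for every tolerance schedule. We deduce the optimal total number of inner iterations for linearly convergent inner solvers and for every polynomial inner rate. For Frank-Wolfe over any compact convex set, including the spectrahedron, $O(\varepsilon^{-1/2})$ outer steps and $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ linear minimizations suffice. Over general sets, no deterministic method needs fewer linear minimizations in order.

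## 1 Introduction

We study convex-concave problems of the form
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=\langle Ax,y\rangle+f(x)+g(x)-h^*(y).\tag{SP}$$
The spaces are Euclidean and $A$ is linear. The function $f$ is convex with $L$-Lipschitz gradient, while $g$ and $h$ are closed, convex and proper. A PDHG step evaluates the proximal maps of $g$ and $h^*$. At large scale these maps are computed iteratively, and one must decide how accurate each evaluation should be.

Our main example takes $g$ and $h$ to be indicator functions:
$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\mathcal H,\quad Ax\in\mathcal K.\tag{P'}$$
Here $\mathcal H$ is compact and convex, and $\mathcal K$ is closed and convex. The Frank-Wolfe algorithm approximates projections onto $\mathcal H$ using a linear minimization oracle (LMO). In a trace-constrained semidefinite program (SDP), $\mathcal H$ is a spectrahedron and an LMO call is one extreme eigenvector computation.

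Prakhya and Wang (2026) analyze this scheme under a relative error rule. Their Theorem 1 gives an $O(1/t)$ rate for the averaged gap, and its corollary gives the same rate for the averaged squared step. Their Theorem 4 counts the inner iterations needed to bring the squared primal step below $\varepsilon$. It *assumes* that this quantity decays like $t^{-\alpha}$ for some $\alpha>1$.

We make no assumption on the trajectory, and we control the full primal-dual step. Our results are as follows.

1. With one added extrapolation, the final iterate has an $O(1/N)$ gap and an $O(1/N^2)$ squared step under relative errors. An additional error made $j$ steps from the end has weight only $1/j^2$ (Theorem 1).
2. This weighting is optimal for every tolerance schedule (Theorem 2).
3. The optimal total number of inner iterations is given in the table below (Theorem 3).
4. For (P'), the Frank-Wolfe entry remains optimal among all deterministic LMO methods, whether or not they compute projections (Theorem 4).

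| Inner cost of precision $\eta$ | Prakhya and Wang, with assumed decay | This paper |
|---|---|---|
| $\log(1/\eta)$ | $O(\varepsilon^{-1/\alpha}\log(1/\varepsilon))$ | $\Theta(\varepsilon^{-1/2}\log(1/\varepsilon))$ |
| $\eta^{-q}$, $0<q<1$ | not treated | $\Theta(\varepsilon^{-(1+q)/2})$ |
| $1/\eta$ (Frank-Wolfe) | $O(\varepsilon^{-1-1/\alpha})$ | $\Theta(\varepsilon^{-1}\log^2(1/\varepsilon))$ |
| $\eta^{-q}$, $q>1$ | not treated | $\Theta(\varepsilon^{-q})$ |

The Frank-Wolfe bound is an improvement for every $\alpha$. In the first row, the conditional bound is smaller than our worst-case bound when $\alpha>2$. Under the error bound that normally produces such decay, we obtain $O(\varepsilon^{-1/(2\alpha)}\log(1/\varepsilon))$ (Corollary 1).

**Organization:** Section 2 reviews earlier work and Section 3 fixes the error model. Section 4 analyzes the method and proves its optimality. Section 5 treats (P') and semidefinite programs. Appendix A proves the lower bound for LMO methods.

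## 2 Related Works

### 2.1 Exact PDHG Methods and Their Acceleration

The basic theory of PDHG is due to Chambolle and Pock (2011, 2016) and Condat (2013), whose step-size condition we use. Halpern's iteration reduces the squared residual of a nonexpansive map at rate $O(1/N^2)$ (Lieder, 2021), which is optimal (Park and Ryu, 2022). Yoon, Kim, Suh and Ryu (2024) found a second optimal scheme, the dual Halpern iteration. Our extrapolation is their scheme, and Lemma 3 restates the identity behind their proof.

### 2.2 Projection-Free Methods

Lan and Zhou (2016) solve proximal subproblems by Frank-Wolfe inside accelerated methods. Their work, Yurtsever, Fercoq and Cevher (2019), and Giang-Tran and Shafiee (2026) reach objective or gap accuracy $\sqrt\varepsilon$ in $O(1/\varepsilon)$ LMO calls. Lower bounds of this order appear in Lan (2013). These guarantees do not give a squared residual of order $\varepsilon$. For a linearly convergent Frank-Wolfe variant on the spectrahedron, see Garber (2026).

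Logarithmic overheads for small residuals are familiar from stochastic optimization. Upper bounds come from recursive regularization (Allen-Zhu, 2018; Davis and Drusvyatskiy, 2018; Lee and Kim, 2026). Foster et al. (2019) prove that one logarithm is necessary in that setting.

### 2.3 Inexact Proximal and Primal-Dual Methods

Relative error rules of the kind used here go back to Solodov and Svaiter (1999). Villa et al. (2013) and Rasch and Chambolle (2020) showed that type-2 errors accumulate mildly in objective and gap bounds.

The closest accelerated residual bounds measure errors by the distance $d_k$ to the exact step. Yang et al. (2026) obtain $O(1/N^2)$ for inexact Halpern PDHG when $\sum k^2d_k^2<\infty$. Yoon and Loizou (2026) showed that the dual Halpern iteration is stable under stochastic noise. J. Lee (2026) bounds its residual in normed spaces by $O(1/N+\sum_kd_k/(N-k+1))$.

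A type-2 error $\eta$ gives $d=O(\sqrt\eta)$. With Frank-Wolfe as the inner solver, the bound of Yang et al. therefore leads to about $\varepsilon^{-2}$ LMO calls, and that of J. Lee to $O(\varepsilon^{-3/2})$. We gain by never converting type-2 errors into distances along the trajectory.

Our lower bounds use the resisting oracles of Nemirovski and Yudin (1983). Splitting a chain into alternating links to resist proximal queries is an idea of Woodworth and Srebro (2016).

## 3 Preliminaries

**Notation and terminology:** The components of $u\in\mathcal X\times\mathcal Y$ are $u^x$ and $u^y$. We write $\iota$ for an indicator function, $t_+=\max\{t,0\}$, and $\|u\|_P^2=\langle u,Pu\rangle$.

### 3.1 Convex Analysis Preliminaries

**Definition 1** (Type-2 proximal point; Rasch and Chambolle, 2020). For $x\in\operatorname{dom}g$ and $\delta\ge0$, let
$$\partial_\delta g(x)=\{v:\ g(x')\ge g(x)+\langle v,x'-x\rangle-\delta\ \text{ for all }x'\}.$$
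We write $x\in\operatorname{prox}^{(\delta)}_{\tau g}(p)$ if $(p-x)/\tau\in\partial_\delta g(x)$.

Adding two of the defining inequalities gives
$$\langle v-v',x-x'\rangle\ge-\delta-\delta'\qquad\text{for }v\in\partial_\delta g(x),\ v'\in\partial_{\delta'}g(x').\tag{1}$$
We also use two standard properties of smooth convex functions:
$$\|\nabla f(a)-\nabla f(b)\|^2\le L\langle\nabla f(a)-\nabla f(b),a-b\rangle,\tag{2}$$
$$f(a)-f(b)\le\langle\nabla f(c),a-b\rangle+\tfrac L2\|a-c\|^2.\tag{3}$$

### 3.2 Saddle-Point Problem

**Assumption 1.** Problem (SP) has a saddle point $z^\star$, and the step sizes satisfy $\tau L/2+\tau\sigma\|A\|^2<1$.

This assumption is in force throughout. By a Schur complement, the operators
$$P=\begin{pmatrix}\tau^{-1}I&-A^\top\\-A&\sigma^{-1}I\end{pmatrix},\qquad B=P-\begin{pmatrix}\frac L2I&0\\0&0\end{pmatrix}$$
satisfy $P\succeq B\succ0$.

**Definition 2** (Inexact step). We write $z=(x,y)\in T_\delta(u)$ if, for some $\delta^x,\delta^y\ge0$ with $\delta^x+\delta^y\le\delta$,
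$$x\in\operatorname{prox}^{(\delta^x)}_{\tau g}\big(u^x-\tau\nabla f(u^x)-\tau A^\top u^y\big),\qquad y\in\operatorname{prox}^{(\delta^y)}_{\sigma h^*}\big(u^y+\sigma A(2x-u^x)\big).$$
The exact step is $T=T_0$. The residual is $\operatorname{res}(u)=\|u-T(u)\|_P$.

With $r=u-z$, Definition 2 reads
$$(Pr)^x-\nabla f(u^x)-A^\top y\in\partial_{\delta^x}g(x),\qquad (Pr)^y+Ax\in\partial_{\delta^y}h^*(y).\tag{4}$$
In particular, the fixed points of $T$ are exactly the saddle points.

## 4 Inexact PDHG

### 4.1 Convergence Rate

Fix a horizon $N\ge1$ and a point $z_0$ with $\|z_0-z^\star\|_P\le R$. Set $u_1=z_0$ and, for $k=1,\dots,N$, compute
$$z_k=(x_k,y_k)\in T_{\delta_k}(u_k),\qquad u_{k+1}=u_k+\frac{N-k}{N-k+1}(z_k-z_{k-1}).\tag{5}$$
Plain inexact PDHG would take $u_{k+1}=z_k$. With $r_k=u_k-z_k$, a step is accepted when
$$\delta_k\le\tfrac12\rho_k\|r_k\|_B^2+\eta_k,\tag{6}$$
where $\eta_k\ge0$ and $0\le\rho_k<1$.

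Define $\omega_0=1/N$ and $\omega_k=1/((N-k)(N-k+1))$ for $1\le k<N$. These weights sum to one. We require
$$\rho_N+\sum_{k=1}^{N-1}\frac{\omega_k\rho_k}{1-\rho_k}\le\frac12.\tag{7}$$
Condition (7) holds for $\rho_k\equiv1/5$, where the left side is at most $9/20$. Since $\sum_{1\le k\le N-m}\omega_k\le1/m$, any $\rho<1$ may be used instead on all but the last $m=\lceil20/(1-\rho)\rceil$ steps. By Young's inequality, the tolerance of Prakhya and Wang is at most $\frac\rho2\|r_k\|_B^2$, where $\rho<1$ is the larger of their two parameters. It is thus a case of (6) with $\eta_k=0$.

We start with the usual one-step gap inequality; compare Rasch and Chambolle (2020).

**Lemma 1.** If $z=(x,y)\in T_\delta(u)$ and $r=u-z$, then for all $z'=(x',y')$,
$$\mathcal L(x,y')-\mathcal L(x',y)\le\langle r,u-z'\rangle_P-\|r\|_B^2+\delta.$$

*Proof.* Add the two subgradient inequalities from (4) to (3) with $(a,b,c)=(x,x',u^x)$. The bilinear terms cancel, leaving the upper bound $\langle r,z-z'\rangle_P+\frac L2\|r^x\|^2+\delta$. Now substitute $z=u-r$. ∎

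The next lemma shows that type-2 errors perturb squared distances additively, however far apart the two points are.

**Lemma 2.** If $z\in T_\delta(u)$ and $z'\in T_{\delta'}(u')$, with $r=u-z$ and $r'=u'-z'$, then
$$\|u-u'\|_P^2-\|z-z'\|_P^2\ge\|r-r'\|_B^2-2\delta-2\delta'.$$
In particular, $T$ is nonexpansive in $\|\cdot\|_P$, and $\|z-T(u)\|_P^2\le2\delta$.

*Proof.* Put $d=\nabla f(u^x)-\nabla f(u'^x)$. By (1) and (4),
$$\langle r-r',z-z'\rangle_P\ge\langle d,x-x'\rangle-\delta-\delta'.$$
By (2) and Young's inequality,
$$\langle d,x-x'\rangle=\langle d,u^x-u'^x\rangle-\langle d,r^x-r'^x\rangle\ge-\tfrac L4\|r^x-r'^x\|^2.$$
The left side of the claim equals $\|r-r'\|_P^2+2\langle r-r',z-z'\rangle_P$, so the claim follows. ∎

**Lemma 3** (after Yoon et al., 2024). The iterates (5) satisfy $u_k\in\operatorname{conv}\{z_0,\dots,z_{k-1}\}$ and
$$\sum_{k=1}^{N-1}\omega_k\big(\|u_k-u_N\|_P^2-\|z_k-z_N\|_P^2\big)+\omega_0\big(\|z^\star-u_N\|_P^2-\|z^\star-z_N\|_P^2\big)=\tfrac2N\langle r_N,z_0-z^\star\rangle_P-\|r_N\|_P^2.$$

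*Proof.* The recursion for $u_k$ commutes with translations, so assume $u_N=0$. Put $s_k=\sum_{i<k}\omega_iz_i$. Induction gives
$$u_k=s_k+\frac{N-k}{N-k+1}z_{k-1}\qquad(1\le k\le N).$$
This is a convex combination, and it shows that $s_N=0$.

For $k\ge1$ and $n=N-k\ge2$, substituting $u_{k+1}=s_{k+1}+\frac{n-1}nz_k$ and $s_k=s_{k+1}-\omega_kz_k$ gives
$$\omega_{k+1}\|u_{k+1}\|_P^2-\omega_k\|z_k\|_P^2=\tfrac n{n-1}\|s_{k+1}\|_P^2-\tfrac{n+1}n\|s_k\|_P^2.$$
The right side telescopes. For $N\ge2$ its end terms are $\frac N{N-1}\|s_1\|_P^2=\omega_1\|u_1\|_P^2$ and $2\|s_{N-1}\|_P^2=\omega_{N-1}\|z_{N-1}\|_P^2$. Hence
$$\sum_{k=1}^{N-1}\omega_k(\|u_k\|_P^2-\|z_k\|_P^2)=0,$$
which also holds for $N=1$. To finish, expand the left side of the claim using $z_N=-r_N$ and $\sum_{k=1}^{N-1}\omega_kz_k=-z_0/N$. ∎

We can now state the convergence guarantee.

**Theorem 1.** Run (5) subject to (6) and (7), and let
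$$\Phi=\frac{R^2}{N^2}+2\sum_{k=1}^N\frac{\eta_k}{(N-k+1)^2}.$$
Then
$$\|u_N-z_N\|_P^2\le16\Phi,\qquad\operatorname{res}(u_N)^2\le48\Phi,$$
and for every $z=(x,y)$,
$$\mathcal L(x_N,y)-\mathcal L(x,y_N)\le5N\Phi+4\sqrt\Phi\,\|z-z^\star\|_P.$$
Moreover, all $u_k$ and $z_k$ lie within squared $P$-distance $R^2+2\sum_i\eta_i$ of $z^\star$.

*Proof.* Put $E=\eta_N+\sum_{k=1}^{N-1}\omega_k\eta_k$, so that $R^2/N^2+E\le\Phi$. Apply Lemma 2 to each bracket in Lemma 3, using $z^\star=T(z^\star)$. This gives
$$\|r_N\|_P^2\le\tfrac{2R}N\|r_N\|_P+2\delta_N+\sum_{k=1}^{N-1}\omega_k\big(2\delta_k-\|r_k-r_N\|_B^2\big).$$
Maximizing over $r_k$ shows that
$$\rho_k\|r_k\|_B^2-\|r_k-r_N\|_B^2\le\frac{\rho_k}{1-\rho_k}\|r_N\|_B^2.$$
Together with (6), (7) and $B\preceq P$, we obtain
$$\tfrac12\|r_N\|_P^2\le\tfrac{2R}N\|r_N\|_P+2E\le\tfrac14\|r_N\|_P^2+\tfrac{4R^2}{N^2}+2E.$$
Thus $\|r_N\|_P^2\le16R^2/N^2+8E\le16\Phi$. By the last part of Lemma 2,
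$$\operatorname{res}(u_N)^2\le2\|r_N\|_P^2+4\delta_N\le3\|r_N\|_P^2+4E\le48\Phi.$$

Lemma 2 and (6) also give $\|z_k-z^\star\|_P^2\le\|u_k-z^\star\|_P^2+2\eta_k$. Since $u_k$ is a convex combination of $z_0,\dots,z_{k-1}$, the distance bound follows by induction. In particular, $\|u_N-z^\star\|_P\le N\sqrt\Phi$. Finally, Lemma 1 bounds the gap by
$$\langle r_N,u_N-z\rangle_P+\eta_N\le4\sqrt\Phi\,\big(N\sqrt\Phi+\|z-z^\star\|_P\big)+\Phi.\qquad∎$$

Restarting removes the need to fix a horizon and gives convergence of the iterates.

**Corollary 1.** Run (5)–(7) with horizons $2,4,8,\dots$ and $\eta_k\equiv\eta$, starting each run from the point $u_N$ of the previous one. Let $t$ count all steps taken, and let $\mathcal Z^\star$ be the set of saddle points.

(a) If $\eta=0$, the iterates converge to a saddle point, and $\operatorname{res}(u_N)^2=o(t^{-2})$ at the ends of the runs.

(b) Suppose that $\operatorname{dist}_P(u,\mathcal Z^\star)\le\kappa\operatorname{res}(u)^{1-1/\alpha}$ whenever $\|u-z^\star\|_P\le2R$, where $\alpha>1$. If $\eta=\varepsilon/400$, then some run ends with $\operatorname{res}(u_N)^2\le\varepsilon$ after $t=O(\varepsilon^{-1/(2\alpha)})$ steps, as $\varepsilon\to0$.

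*Proof.* (a) By Theorem 1, the distance from the restart points to each saddle point is nonincreasing, and their residuals tend to zero. So they have a cluster point $z^\infty$, it is a fixed point of $T$, and they converge to it. Apply Theorem 1 to each run with $z^\star=z^\infty$. Both claims follow, because $R\to0$ and $N\ge t/2$.

(b) While $t\le600R^2/\varepsilon$, all iterates stay within distance $2R$ of $z^\star$. Let $a_s$ be the residual after the run of length $2^s$. Theorem 1, applied with the nearest saddle point, gives
$$a_s^2\le48\kappa^24^{-s}a_{s-1}^{2-2/\alpha}+\varepsilon/2.$$
As long as $a_s^2>\varepsilon$, the numbers $b_s=2^{\alpha s}a_s$ therefore satisfy $b_s\le10\kappa2^{\alpha-1}b_{s-1}^{1-1/\alpha}$. They are bounded independently of $\varepsilon$, which forces $2^s=O(\varepsilon^{-1/(2\alpha)})$. For small $\varepsilon$, this bound is reached well before $t=600R^2/\varepsilon$. ∎

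In (b), a linearly convergent inner solver needs $O(\log(1/\varepsilon))$ iterations per step. This gives the total stated in the introduction.

### 4.2 Optimality for Every Tolerance Schedule

**Definition 3** (Proximal method). A *proximal method* is a deterministic algorithm that knows all problem data except $g$. In each call it chooses a point $p$, a step size $\lambda>0$ and a tolerance $\eta$, and receives an arbitrary element of $\operatorname{prox}^{(\eta)}_{\lambda g}(p)$. It may output any point $u$.

This class contains (5) with exact dual steps, as well as variants with restarts, averaging or adaptive step sizes. The hard instances below have
$$\mathcal X=\mathbb R^d\times\mathbb R^d,\quad A(v,w)=v-w,\quad f=0,\quad h=\iota_{\{0\}},\quad\tau=\sigma=\tfrac12,\quad z_0=0.\tag{8}$$
Assumption 1's step-size condition holds, and $\|P\|\le4$. The function $g$ will be a sum of chains, each of which can be explored only by sufficiently accurate calls.

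**Lemma 4.** Let $\gamma_0,\dots,\gamma_S\ge0$ and $\Gamma_s=\gamma_0+\dots+\gamma_s$. Consider a proximal method making at most $N$ calls on (8), with $d\ge(S+3)(N+1)$. There are a polyhedral $g$, valid answers and a saddle point $z^\star$ such that the output $u$ satisfies
$$\operatorname{res}(u)^2\ge\frac1{12}\sum_s\frac{\gamma_s}{m_s+1},\qquad\|z^\star\|_P^2=4\sum_s\gamma_s(m_s+1).$$
Here $m_s$ is the number of calls made with tolerance less than $\Gamma_s$.

*Proof. Construction.* Put $a_s=\sqrt{\gamma_s}$. For each $s$ we keep a list $\xi_{s,1},\dots,\xi_{s,k_s}$ of vectors in $\mathbb R^d$, initially empty. Write $v_{s,i}=\langle\xi_{s,i},v\rangle$, $w_{s,i}=\langle\xi_{s,i},w\rangle$ and $w_{s,0}=a_s$. The current lists define
$$\hat g(v,w)=\sum_s\sum_{i=1}^{k_s}\Big[a_s(w_{s,i-1}-v_{s,i})_++\iota\{w_{s,i}\le a_s\}\Big].$$
On a call $(p,\lambda,\eta)$, append one unit vector to every list with $\Gamma_s>\eta$. Choose each new vector orthogonal to all other listed vectors and to both components of every query so far, including $p$. Then answer with the exact point $x=\operatorname{prox}_{\lambda\hat g}(p)$.

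After the output $u$, process one more query $p=u^x-\tau A^\top u^y$ with $\lambda=\tau$, this time extending every list. Let $g$ be the final $\hat g$. Its lists have lengths $m_s+1$.

*Validity.* Consider a call made by the method, with its function $\hat g$ and answer $x=(v,w)$. Since $g\ge\hat g$, the answer has precision $g(x)-\hat g(x)$ for $g$. Both components of $x$ are orthogonal to all vectors appended later. Therefore
$$g(x)-\hat g(x)=\sum_sa_s(w_{s,k_s})_+.$$
If list $s$ was just extended, the coordinate $w_{s,k_s}$ enters $\hat g$ only through its upper bound. It is zero in $p$, and hence zero in $x$. Every other list has $\Gamma_s\le\eta$ and contributes at most $\gamma_s$. The total is at most $\eta$, as required.

*Saddle point.* Let $x^\star$ have $v_{s,i}=w_{s,i}=a_s$ for all $s,i$, and no other components. It minimizes $g$ and satisfies $Ax^\star=0$. So $z^\star=(x^\star,0)$ is a saddle point, and it has the stated norm.

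*Residual.* Write $T(u)=((v,w),y)$ and $P(u-T(u))=(e,e',e'')$. Fix a list, drop the index $s$, and let $k=m+1$ be its length. The pair $(v,w)$ answers the last query, so $w_k=0$. In coordinates along this list, (4) gives
$$e_i=y_i-\mu_i,\qquad e_i'=\mu_{i+1}+n_i-y_i,\qquad e_i''=w_i-v_i\qquad(1\le i\le k).$$
Here $\mu_{k+1}=0$, $\mu_i=a$ whenever $w_{i-1}>v_i$, and $n_i=0$ whenever $w_i<a$.

Suppose that $\sum_i(|e_i|+|e_i'|+|e_i''|)<a$. We show by downward induction that
$$w_i\le\sum_{l>i}|e_l''|,\qquad\mu_{i+1}\le\sum_{l>i}(|e_l|+|e_l'|).$$
This holds at $i=k$. If it holds at $i\ge1$, then $n_i=0$, so $\mu_i=\mu_{i+1}-e_i-e_i'<a$. Hence $w_{i-1}\le v_i\le w_i+|e_i''|$, and both bounds hold at $i-1$. At $i=0$ we get $a=w_0<a$, a contradiction.

By Cauchy-Schwarz, each list thus contributes at least $a^2/(3k)$ to $\|P(u-T(u))\|^2$, which is at most $4\operatorname{res}(u)^2$. ∎

**Theorem 2.** Let $R>0$ and $0\le\eta_{(1)}\le\dots\le\eta_{(N)}$, and define
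$$\Psi=\min_{0\le m\le N}\Big\{\frac{R^2}{(m+1)^2}+\sum_{j=1}^m\frac{\eta_{(j)}}{j^2}\Big\}.$$
Consider proximal methods that use each of these $N$ tolerances at most once, in any order.

(a) One such method guarantees $\operatorname{res}(u)^2\le192\Psi$ whenever $\|z_0-z^\star\|_P\le R$.

(b) For every such method there is an instance of the form (8), with $\|z^\star\|_P\le R$, and valid answers for which $\operatorname{res}(u)^2\ge\Psi/384$.

*Proof.* (a) Take the minimizing $m$. If $m=0$, output $z_0$, whose residual is at most $2R$. Otherwise apply Theorem 1 with horizon $m$, $\rho_k=0$, and the tolerances in the order $\eta_{(m)},\dots,\eta_{(1)}$.

(b) Set $\eta_{(j)}=\infty$ for $j>N$. Let $m$ be the number of indices with $j\eta_{(j)}\le R^2$, and put $\bar\eta_j=\min\{\eta_{(j)},R^2/(m+1)\}$. Then $\bar\eta_j\ge\eta_{(j)}/2$ for $j\le m$, and $\bar\eta_j=R^2/(m+1)$ for $j>m$. Grouping the indices $2^{s-1}<j\le2^s$ gives
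$$\frac\Psi2\le\sum_{j\ge1}\frac{\bar\eta_j}{j^2}\le\sum_{s\ge0}2^{-s}\bar\eta_{2^s}.$$
Apply Lemma 4 with $S=\lceil\log_2(m+1)\rceil$ and $\Gamma_s=\bar\eta_{2^s}/8$, a sequence that is constant for $s\ge S$. We have $m_s+1\le2^s$. Hence $\|z^\star\|_P^2\le4\cdot2^S\Gamma_S\le R^2$, and
$$\operatorname{res}(u)^2\ge\frac1{12}\sum_{s=0}^S2^{-s}\gamma_s=\frac1{24}\sum_{s\ge0}2^{-s}\Gamma_s\ge\frac\Psi{384}.\qquad∎$$

### 4.3 Total Number of Inner Iterations

We describe an inner solver by the number of iterations it needs to reach precision $\eta$. Let $c_q(\eta)=1+\eta^{-q}$ for $q>0$, and let $c_0(\eta)=1+(\ln(1/\eta))_+$. Define
$$W_q(\varepsilon)=\begin{cases}\varepsilon^{-1/2}\ln(1/\varepsilon),&q=0,\\ \varepsilon^{-(1+q)/2},&0<q<1,\\ \varepsilon^{-1}\ln^2(1/\varepsilon),&q=1,\\ \varepsilon^{-q},&q>1.\end{cases}$$
For $0<\varepsilon\le R^2$ and $q>0$, we use the schedule
$$N=\Big\lceil\frac{10R}{\sqrt\varepsilon}\Big\rceil,\qquad\eta_k=\frac{\varepsilon\,(N-k+1)^{2/(q+1)}}{200\,Z},\qquad Z=\sum_{j=1}^Nj^{-2q/(q+1)}.\tag{9}$$
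For $q=0$ we take the same $N$ and $\eta_k=\varepsilon/400$.

**Theorem 3.** Fix $q\ge0$.

(a) With this schedule and any $\rho_k$ satisfying (7), the output of (5) obeys
$$\|u_N-z_N\|_P^2\le\varepsilon,\qquad\operatorname{res}(u_N)^2\le\varepsilon,\qquad\mathcal L(x_N,y)-\mathcal L(x,y_N)\le\sqrt\varepsilon\,(2R+\|z-z^\star\|_P)\tag{10}$$
for all $z=(x,y)$. If every step of precision $\eta$ costs $O(c_q(\eta))$ inner iterations, the total cost is $O(W_q(\varepsilon))$ as $\varepsilon\to0$ with $R$ fixed.

(b) Let $R=1$, and charge $c_q(\eta)$ for a call with tolerance $\eta$. Every proximal method that guarantees $\operatorname{res}(u)^2\le\varepsilon$ in all dimensions needs a budget of $\Omega(W_q(\varepsilon))$. This holds even if it chooses its tolerances adaptively.

*Proof.* (a) The schedule gives $\Phi\le\varepsilon/50$ and $N\le11R/\sqrt\varepsilon$, so (10) follows from Theorem 1. Precision $\eta_k$ always suffices for (6). For $q=0$ the cost bound is immediate. For $q>0$,
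$$\sum_k\eta_k^{-q}=(200/\varepsilon)^qZ^{q+1}.\tag{11}$$
The factor $Z^{q+1}$ is $O(N^{1-q})$ for $q<1$, at most $(1+\ln N)^2$ for $q=1$, and $O(1)$ for $q>1$.

(b) Let $W$ be the budget and let $\varepsilon$ be small. In each case below, Lemma 4 gives an instance with $\|z^\star\|_P\le1$ and $\operatorname{res}(u)^2>\varepsilon$.

For $q<1$, use one list with $\gamma_0=2\sqrt\varepsilon$. If $W\le(\frac1{8\sqrt\varepsilon}-1)c_q(2\sqrt\varepsilon)$, then $m_0+1\le\frac1{8\sqrt\varepsilon}$, and both inequalities follow.

For $q>1$, use one list with $\gamma_0=13\varepsilon$. If $W<c_q(13\varepsilon)$, then $m_0=0$, and both follow again.

For $q=1$, use $\gamma_s=2^s\varepsilon$ and $S=\lfloor\frac13\log_2(1/\varepsilon)\rfloor$. Suppose that $W\le S^2/(100\varepsilon)$. Since $\Gamma_s<2\gamma_s$, a call with tolerance $\eta$ adds at most $4/\eta$ to $\sum_sm_s/\gamma_s$. Thus
$$Q:=\sum_s\frac{m_s+1}{\gamma_s}\le4W+\frac2\varepsilon\le\frac{S^2}{13\varepsilon}.$$
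Cauchy-Schwarz gives $\operatorname{res}(u)^2\ge S^2/(12Q)>\varepsilon$. Also $\|z^\star\|_P^2\le4\gamma_S^2Q\le\varepsilon^{1/3}S^2\le1$. ∎

For $q>1$, the bound for the entire run is only a constant multiple of the bound for its last proximal step.

## 5 Application of Inexact PDHG to (P')

Let $\mathcal H$ have diameter at most $D>0$, and assume that projections onto $\mathcal K$ are exact.

### 5.1 Frank-Wolfe Algorithm for the Projection Subproblem

By Definition 1, a point $x\in\mathcal H$ belongs to $\operatorname{prox}^{(\eta)}_{\tau\iota_{\mathcal H}}(p)$ exactly when its Frank-Wolfe gap $\max_{s\in\mathcal H}\langle p-x,s-x\rangle$ is at most $\tau\eta$. The following estimate is standard (Jaggi, 2013).

**Lemma 5.** Apply Frank-Wolfe with line search to $\frac12\|x-p\|^2$, starting anywhere in $\mathcal H$. It certifies a gap of at most $\tau\eta$ within $3+4D^2/(\tau\eta)$ LMO calls.

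*Proof.* Let $F_j$ be the suboptimality and $G_j\ge F_j$ the gap at iterate $j\ge0$. For all $\gamma\in[0,1]$,
$$F_{j+1}\le F_j-\gamma G_j+\gamma^2D^2/2.$$
Taking $\gamma=2/(j+2)$ gives $F_j\le2D^2/(j+2)$ for $j\ge1$. Put $\xi=\min\{\tau\eta,D^2\}$ and $m=\lceil2D^2/\xi\rceil-1$, so that $F_m<\xi$. If $G_j>\xi$ for all $m\le j\le2m$, then $\gamma=\xi/D^2$ gives a total decrease exceeding $(m+1)\xi^2/(2D^2)\ge\xi$. This is impossible, so $2m+1$ calls suffice. ∎

### 5.2 Theoretical Guarantees for (P')

Theorem 3(b) does not settle the complexity of (P'). Its hard functions are not indicators, and an algorithm could share LMO answers between subproblems. We therefore consider *LMO methods*: deterministic algorithms that know $f$, $A$, $\mathcal K$, $D$, $R$ and a point of $\mathcal H$, and otherwise access $\mathcal H$ only through an exact LMO. Their queries and outputs are unrestricted.

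**Theorem 4.** (a) Apply (5) to (P') with schedule (9) for $q=1$ and Frank-Wolfe projections. It achieves (10) with $N=\lceil10R/\sqrt\varepsilon\rceil$ outer steps and at most
$$3N+\frac{800D^2}{\tau\varepsilon}(1+\ln N)^2$$
LMO calls.

(b) There is an absolute constant $c>0$ such that the following holds for all sufficiently small $\varepsilon$. For every LMO method making at most $c\,\varepsilon^{-1}\ln^2(1/\varepsilon)$ calls, there is an instance of (P') on which its output has $\operatorname{res}(u)^2>\varepsilon$. The instance has a linear objective and a polytope $\mathcal H$, satisfies Slater's condition, and has $\|A\|=1$, $\tau=\sigma=\frac12$ and $D=R=4$.

*Proof.* Part (a) follows from Theorem 3(a), Lemma 5 and (11). Part (b) is proved in Appendix A. ∎

### 5.3 Application to Semidefinite Programming

Take $\mathcal H=\{X\succeq0:\operatorname{Tr}X=\ell\}$ and $\mathcal K=\{b\}$, so that $D^2=2\ell^2$. Theorem 4(a) bounds the total number of extreme eigenvector computations. It needs no strict complementarity, rank bound or warm start.

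By (4) and (10), the final matrix $X_N\in\mathcal H$ also satisfies
$$\|AX_N-b\|\le\sqrt{\|P\|\varepsilon},\qquad|f(X_N)-f(X^\star)|\le\big(2R+\|y^\star\|\sqrt{\|P\|}\big)\sqrt\varepsilon.$$

## 6 Conclusion

We determined, up to an absolute constant, the smallest residual that can be guaranteed from any schedule of type-2 proximal tolerances. Inexact PDHG with dual Halpern extrapolation attains it. This gives optimal inner iteration counts without assumptions on the trajectory.

Our lower bounds concern deterministic methods in high dimension, and their constants are not optimized. The set in Theorem 4(b) is a polytope unknown to the algorithm. We do not know whether the structure of the spectrahedron allows the logarithmic factors to be removed.

## A Lower Bound for Linear Minimization Oracles

We build a polytope by adding one vertex per query. Every nearly feasible point of it will have a noticeable gap in every query direction that favors the objective.

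### A.1 A Family of Simplices

Fix an integer $M\ge1$ and a real $\Lambda>0$. Write $v(t)$ for coordinate $t$ of $v\in\mathbb R^M$, and $\mathbf e_t$ for the corresponding basis vector. Consider any sequence
$$b_0=0,\qquad b_t=\bar b_t+\mathbf e_t,\qquad\bar b_t\in V_{t-1}\qquad(1\le t\le M),$$
where $V_t=\operatorname{conv}\{b_0,\dots,b_t\}$. Vectors in $V_t$ are nonnegative and supported on the first $t$ coordinates.

**Lemma 6.** Let $v\in V_M$ and $J\subseteq\{1,\dots,M\}$. There is a probability vector $\nu$ on $J\cup\{0\}$ such that $v'=\sum_i\nu_ib_i$ satisfies $0\le v'\le v$ and agrees with $v$ on $J$. In particular, truncating $v$ to its first $t$ coordinates gives a point of $V_t$.

*Proof.* Write $v$ as a convex combination of the $b_i$. For each $t\in\{1,\dots,M\}\setminus J$, in decreasing order, replace $b_t$ by a representation of $\bar b_t$ in terms of $b_0,\dots,b_{t-1}$. This lowers coordinate $t$ and changes no other coordinate. ∎

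For $\theta\in[0,1]^M$, define recursively $\ell_0^\theta=\phi_0=1$ and
$$w_t=\phi_{t-1}(\bar b_t),\qquad\ell_t^\theta(v)=e^{-\theta_t/\Lambda}\big(\ell_{t-1}^\theta(v)-(1-\theta_t^2)w_tv(t)\big),\qquad\phi_t=\min_\theta\ell_t^\theta.$$
Each $\ell_t^\theta$ is affine and depends only on the first $t$ coordinates. By induction it is nonnegative at $b_0,\dots,b_t$, and hence on $V_t$. It follows that $0\le w_t\le1$.

Put $G_t(v)=\phi_t(v)+\sum_{s\le t}w_sv(s)$. The choice $\theta_t=0$ shows that $\phi_t(v)\le\phi_{t-1}(v)-w_tv(t)$. Therefore, on $V_M$,
$$1=G_0\ge G_1\ge\dots\ge G_M=\phi_M+\langle w,\cdot\rangle,\qquad\text{and}\qquad\langle w,b_t\rangle=G_{t-1}(\bar b_t).\tag{12}$$

**Lemma 7.** Let $K\ge1$ be an integer with $\Lambda\ge2^K$. If $v\in V_M$ and $\Lambda\|v\|^2+M/\Lambda\le2^{-20}K$, then $\phi_M(v)\ge8^{-K}$.

*Proof.* Fix $\theta$, and set
$$\tilde w_t=w_t\exp\Big(\sum_{s<t}\theta_s/\Lambda\Big),\qquad\mu(v)=1-\sum_t(1-\theta_t^2)\tilde w_tv(t).$$
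Unrolling the recursion gives $\ell_M^\theta=\exp(-\sum_s\theta_s/\Lambda)\,\mu$. So $\mu\ge0$ on $V_M$, and $\ell_M^\theta(v)\ge2^{-K}\mu(v)$. It suffices to prove $\mu(v)\ge2^{-K-1}$. Note also that $w_t\le\ell_{t-1}^\theta(\bar b_t)$ implies $\tilde w_t\le1$.

*Step 1: a bound at each vertex.* Let $i\ge1$, $\vartheta\in(0,1]$ and $U\subseteq\{t<i:\theta_t\le\vartheta/2\}$. Obtain $\theta'$ from $\theta$ by raising the entries in $U$ to $\vartheta$. Multiply $w_i\le\ell_{i-1}^{\theta'}(b_i)$ by $\exp(\sum_{s<i}\theta_s'/\Lambda)$ and use $\theta'\ge\theta$. This gives
$$\tilde w_i\Big(1+\frac{\vartheta|U|}{2\Lambda}\Big)\le1-\sum_{t<i}(1-\theta_t'^2)\tilde w_tb_i(t).$$
Since $b_i(i)=1$, it follows that
$$\mu(b_i)\ge\theta_i^2\tilde w_i+\frac{\vartheta|U|}{2\Lambda}\tilde w_i-\vartheta^2\sum_{t\in U}\tilde w_tb_i(t).\tag{13}$$

*Step 2: choosing a scale.* For $j\ge0$, let
$$I_j=\{t:2^{-j-1}<\tilde w_t\le2^{-j}\},\qquad\Omega_j=\sum_{t\in I_j}\big(\Lambda v(t)^2+1/\Lambda\big)\ge2\sum_{t\in I_j}v(t).$$
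Put $\beta=2^{-1/11}$, so that $\sum_{l\ge1}\beta^l<15.5$. Since $\sum_j\Omega_j\le2^{-20}K$, averaging gives a $k\in\{1,\dots,K\}$ with
$$\sum_j\beta^{|j-k|}\Omega_j\le2^{-15}.$$
Apply Lemma 6 with $J=\bigcup_{j<k}I_j$. Then
$$\mu(v')\le\mu(v)+\sum_{j\ge k}2^{-j}\Omega_j\le\mu(v)+2^{-15-k}.$$
It now suffices to show that $\mu(v')=\sum_i\nu_i\mu(b_i)\ge2^{-k}$. All terms of this sum are nonnegative. Since $\mu(b_0)=1$, we are done if $\nu_0\ge1/2$.

Otherwise there is a $j=k-l$, with $1\le l\le k$, such that $\nu(I_j)\ge p:=\beta^l/32$. Put $\Omega=2^{-15}\beta^{-l}$, so that $\Omega\ge\Omega_j$. As $\nu_t\le v(t)$, we have $p\le\Omega/2$.

*Step 3: the contribution of $I_j$.* Let $\vartheta=p^3/(512\Omega^2)\le1$ and $U=\{t\in I_j:\theta_t\le\vartheta/2\}$. We claim that
$$\mu(v')\ge2^{-j}p\vartheta^2/16.\tag{14}$$
If $\nu(I_j\setminus U)\ge p/2$, this follows by applying (13) with the empty set to each $i\in I_j\setminus U$.

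Suppose instead that $\nu(U)\ge p/2$, and let $m=\lfloor p^2\Lambda/(16\Omega)\rfloor$. Since $p^2\Lambda/(16\Omega)=2\beta^{3l}\Lambda\ge1$, we have $m\ge p^2\Lambda/(32\Omega)$. By Cauchy-Schwarz, any set of at most $m$ elements of $U$ has $\nu$-mass at most $\sqrt{m\Omega/\Lambda}\le p/4$. So the elements with at least $m$ predecessors in $U$ have mass at least $p/4$.

Apply (13) to each $i\in U$ with its set of predecessors, and sum with weights $\nu_i$. Since $\sum_i\nu_ib_i(t)\le v(t)$, we get
$$\mu(v')\ge2^{-j}\Big(\frac{p\vartheta m}{16\Lambda}-\frac{\vartheta^2\Omega}2\Big)\ge2^{-j}\,\frac{\vartheta^2\Omega}2.$$
This proves (14) in the second case too. Finally, the right side of (14) equals
$$\frac{2^{-j}p^7}{2^{22}\Omega^4}=8\cdot2^{-j}\beta^{11l}=8\cdot2^{-k}.\qquad∎$$

### A.2 Proof of Theorem 4(b)

*The instance.* For small $\varepsilon$, set
$$K=\Big\lfloor\tfrac1{12}\log_2\tfrac1\varepsilon\Big\rfloor,\qquad\Lambda=\frac{2^{-21}K}{49\varepsilon},\qquad M=\lfloor2^{-21}K\Lambda\rfloor,\qquad\Delta=M^{-1/2}.$$
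Then $\Lambda\ge2^K$ and $M=\Theta(\varepsilon^{-1}\ln^2(1/\varepsilon))$.

For $x=(s,a)\in\mathbb R\times\mathbb R^{2M}$, let $f(x)=-s$ and $Ax=a$. Let $\mathcal K$ be the ball of radius $\sqrt\varepsilon$ about zero. Take $z_0=0$ and $\tau=\sigma=\frac12$, so that $I\preceq P\preceq3I$. The hidden set is
$$\mathcal H=\{(\Delta\langle w,v\rangle,\Xi v):v\in V_M\}.$$
The vectors $\bar b_t$ and the orthonormal columns $\xi_1,\dots,\xi_M$ of $\Xi$ are chosen below, with $\|\bar b_t\|\le1$.

By (12), points of $\mathcal H$ have squared norm at most $3$, so $D=4$ is valid. Since $0\in\mathcal H$ and $0\in\operatorname{int}\mathcal K$, Slater's condition holds and a saddle point exists. Its dual component minimizes
$$\max_{(s,a)\in\mathcal H}\{s-\langle a,y\rangle\}+\sqrt\varepsilon\|y\|.$$
The first term is nonnegative and vanishes at $y=\Delta\Xi w$, a vector of norm at most one. Hence $\|y^\star\|\le1$ and $\|z^\star\|_P^2\le12$, so $R=4$ is valid.

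*The oracle.* We write queries as maximizations. Query $t$ asks to maximize $\pi_ts+\langle c_t,a\rangle$ over $\mathcal H$. Equivalently, it maximizes over $V_M$ the function
$$\psi_t(v)=\langle\Xi^\top c_t,v\rangle+\pi_t\Delta\langle w,v\rangle.$$
Choose $\xi_t$ orthogonal to $c_1,\dots,c_t$ and $\xi_1,\dots,\xi_{t-1}$. Under this rule, $\Xi^\top c_t$ is already determined and is supported on the first $t-1$ coordinates. Next choose
$$\bar b_t\in\arg\max\big\{\langle\Xi^\top c_t,v\rangle+\pi_t\Delta G_{t-1}(v):\ v\in V_{t-1},\ \|v\|\le1\big\}.$$
Answer with the point of $\mathcal H$ given by the first maximizer of $\psi_t$ among $b_0,\dots,b_t$. If fewer than $M$ queries are made, complete the construction with zero queries.

We check that later vertices never invalidate an answer. If $\pi_t\le0$, truncation to the first $t$ coordinates maps $V_M$ into $V_t$ and does not decrease $\psi_t$. If $\pi_t>0$, Lemma 6 and (12) give
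$$\psi_t(b_t)\ge\langle\Xi^\top c_t,v\rangle+\pi_t\Delta G_i(v)\qquad(v\in V_M,\ \|v\|\le1,\ t-1\le i\le M).$$
Taking $v=\bar b_{i+1}$ shows that $\psi_t(b_t)\ge\psi_t(b_{i+1})$. So in both cases the answer is the first maximizer among all vertices. Taking $i=M$ gives
$$\max_{V_M}\psi_t-\psi_t(v)\ge\pi_t\Delta\phi_M(v)\qquad(\pi_t>0,\ v\in V_M,\ \|v\|\le1).\tag{15}$$

*The contradiction.* Consider a method that makes at most $M/2$ calls and outputs $u$. Extend it by computing $z=(x,y)\in T_\varepsilon(u)$, using Frank-Wolfe and an exact dual step. By Lemma 5, this adds at most $3+128/\varepsilon\le M/2$ calls. Run the extended method against the oracle above, and suppose that $\operatorname{res}(u)^2\le\varepsilon$ on the resulting instance.

By Lemma 2, $r=u-z$ satisfies $\|r\|\le\|r\|_P\le3\sqrt\varepsilon$. By (4), $(Pr)^y+Ax\in\mathcal K$, so $\|Ax\|\le7\sqrt\varepsilon$. The point $x\in\mathcal H$ therefore comes from some $v\in V_M$ with $\|v\|^2\le49\varepsilon$. Lemma 7 gives
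$$\phi_M(v)\ge8^{-K}\ge\varepsilon^{1/4}.$$

The last Frank-Wolfe query has direction $u^x-\tau\nabla f(u^x)-\tau A^\top u^y-x$. Its first coordinate is at least $\frac12-3\sqrt\varepsilon\ge\frac14$. It certifies a gap of at most $\tau\varepsilon=\varepsilon/2$ at $x$. By (15),
$$\frac\varepsilon2\ \ge\ \frac{\varepsilon^{1/4}}{4\sqrt M}.$$
The right side has order $\varepsilon^{3/4}/\ln(1/\varepsilon)$, so this fails for small $\varepsilon$. Hence $\operatorname{res}(u)^2>\varepsilon$. ∎
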